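# A Sharp Threshold for Uniform-Distribution Learning with Unknown Product Attribute Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much independent attribute noise can be tolerated in uniform-distribution PAC learning when the flip rates $p_i<1/2$ may differ and are not given to the learner. We measure the noise by its *total intensity* $-\frac12\sum_i\ln(1-2p_i)$, which for small rates is about the expected number of flipped attributes, and show that the threshold is exactly 1. For every $\tau>1$ there are two different Boolean functions and two noise processes of total intensity at most $\tau$ that generate identical distributions of examples. If the total intensity is at most 1, then every class $C$ can be learned, running time aside, from a number of examples polynomial in $n$, $\log|C|$ and $1/\epsilon$.

For $k$-juntas, the corresponding threshold on the individual rates is $(2+o(1))/k$. For polynomial-size circuits of fixed depth $d\ge2$ and fixed accuracy, it is $\Theta(1/\log^{d-1}n)$. For a rate bound $p$ between a constant multiple of this value and $1/4$, the best expected correlation with the target circuit that unlimited data can guarantee is $\exp(-\Theta(p\log^{d-1}n))$.

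## 1 Introduction

Shackelford and Volper [11] introduced learning from examples whose attributes are flipped independently at a common rate. Goldman and Sloan [6] allowed each attribute its own rate. They proved that if these rates are unknown, then rates above $2\epsilon$ make learning to error $\epsilon$ impossible. Cheraghchi, Grigorescu, Juba, Wimmer, and Xie [4] gave lower bounds even for learners that output a list of hypotheses. Both works use specially chosen nonuniform distributions of examples. With known rates, Decatur and Gennaro [5] learn monomials and $k$-DNF efficiently.

For the uniform distribution, Bshouty, Jackson, and Tamon [3] adapted the algorithm of Linial, Mansour, and Nisan [8] to known attribute noise. In particular, they learn $AC^0$ in quasipolynomial time under product noise with known, possibly unequal rates of order $1/\mathrm{polylog}(n)$. Their evidence that the noise must be known compares flip rate 0 with flip rate 1, so it says nothing about small rates. Miyata, Tarui, and Tomita [9] later showed that a single rate shared by all attributes and the label need not be known. Arpe and Reischuk [1] studied juntas under product noise. These results leave open whether a Boolean function is determined by its noisy uniform examples when the rates are small, unequal and unknown.

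In this paper we show that it need not be, and we find the exact point at which it stops being determined.

First, we construct *twins*: two different functions whose noisy examples, under two different product noises, have exactly the same distribution. No label noise is used. Our smallest pair has 30 attributes, disagrees on $1/16$ of the inputs, and uses rates below $0.08$. Larger pairs disagree on an $\epsilon=4^{-j}$ fraction of the inputs and have total intensities $1+O(\epsilon)$. Their intensity vectors are at $\ell_1$ distance $2+\frac23\epsilon+O(\epsilon^2)$. We prove that every pair of twins with disagreement $\epsilon$ needs distance greater than $2+\frac23\epsilon$, so the first two terms are both optimal.

Next, we embed twins in circuits. For every fixed $r\geq1$, rates bounded by $1/\log^r n$ make $AC^0$ impossible to learn even weakly, from any number of examples. Thus the assumption of known noise cannot be removed from the $AC^0$ result of [3]. We also obtain a $2^{\Omega(n/\log n)}$ lower bound on the list size for decision trees under the uniform distribution.

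We then give matching upper bounds. Total intensity at most 1 can always be tolerated, even together with classification noise of unknown rate bounded away from $1/2$. For $k$-juntas, intensity $2/k$ per attribute can be tolerated. For comparison, Weinberger and Shayevitz [13, Proposition 4.2] showed that taking the likelier label at each point recovers every function of $k$ attributes only up to rate about $(\ln2)/k$. Our upper bounds concern information and sample size, and we do not claim efficient algorithms.

Exhibiting identical example distributions is the method of induced distributions of Kearns and Li [7]. Our construction uses the bent functions of Rothaus [10] and the syndrome map of the Hamming code. The upper bounds extend the noisy distance of [3] to two different noise processes, and rest on the inequality between the logarithmic and arithmetic means.

## 2 Definitions and Notation

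Boolean functions map $\{0,1\}^n$ to $\{-1,+1\}$. Probabilities, inner products and norms of functions refer to the uniform distribution. The *distance* between $f$ and $g$ is $\Pr[f\ne g]$. We write $e_i$ for the $i$-th unit vector, $|c|$ for Hamming weight, $\chi_c(x)=(-1)^{\sum_i c_ix_i}$, and $\hat f(c)=\langle f,\chi_c\rangle$. A *$k$-junta* depends on at most $k$ attributes.

Product noise flips attribute $i$ with probability $p_i<1/2$, independently of the others. The *intensity* of attribute $i$ is
$$t_i=-\tfrac12\ln(1-2p_i).$$
Equivalently, the attribute is flipped a Poisson number of times with mean $t_i$. We always have $p_i\le t_i$. For $p_i\le1/4$ we also have $t_i\le2p_i$ and $t_i=p_i+O(p_i^2)$. The *total intensity* is $\|t\|_1=\sum_it_i$.

A noisy example is $(x\oplus a,f(x)b)$. Here $x$ is uniform, $a$ is product noise with intensity vector $t$, and $b\in\{-1,+1\}$ equals $-1$ with probability $\eta<1/2$, all independently. Unless classification noise is mentioned, $\eta=0$. We put $T_tf(x)=\mathbf E_a[f(x\oplus a)]$.

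**Definition 1** *Let $\mathcal T$ be a set of intensity vectors. An algorithm* $(\epsilon,\delta)$-learns $C$ under unknown noise from $\mathcal T$ *if, for all $f\in C$ and $t\in\mathcal T$, with probability at least $1-\delta$ it outputs a hypothesis at distance less than $\epsilon$ from $f$. It receives noisy examples and knows $C$ and $\mathcal T$, but not $t$.*

**Definition 2** *The pairs $(f,t)$ and $(g,t')$ are* twins *if $f\neq g$ and $T_tf=T_{t'}g$.*

Fix a depth $d\ge2$ and a polynomial size bound that is at least $n$. Let $\mathcal A_d$ be the class computed by unbounded fan-in AND/OR circuits over literals with that depth and number of gates. Constants in statements about $\mathcal A_d$ may depend on $d$ and on the polynomial.

## 3 Model Transformation

We begin by describing the distribution of examples through a single real function. The first lemma restates calculations from [3].

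**Lemma 1** *In a noisy example $(y,\ell)$, the vector $y$ is uniform, and $\mathbf E[\ell\mid y]=\mu(y)$, where $\mu=(1-2\eta)T_tf$. Moreover $\hat\mu(c)=\alpha_c\hat f(c)$, where*
$$\alpha_c=(1-2\eta)\exp\Big(\sum_it_i\,(\chi_c(e_i)-1)\Big).\tag{1}$$

**Proof** The vector $y=x\oplus a$ is uniform and independent of $(a,b)$, and $\ell=f(y\oplus a)b$. Also $T_t\chi_c=\chi_c\prod_{i:c_i=1}(1-2p_i)$, and $1-2p_i=e^{-2t_i}$. □

Twins therefore generate the same distribution of examples. If they are at distance $\epsilon$, no hypothesis is at distance less than $\epsilon/2$ from both. So every algorithm fails to reach that accuracy on one of them with probability at least $1/2$, however many examples it draws.

The next lemma lets us lower the individual rates without changing the total intensity.

**Lemma 2** *In a pair of twins, replace each attribute $i$ by the XOR of $L$ new attributes, with intensities $t_i/L$ and $t'_i/L$ respectively. The result is a pair of twins at the same distance.*

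**Proof** The map $\Lambda$ that takes the XOR of each block sends the uniform distribution to the uniform distribution. Intensities add under XOR of independent bits, because the quantities $1-2p$ multiply. The two new conditional means are therefore $(T_tf)\circ\Lambda$ and $(T_{t'}g)\circ\Lambda$, which are equal. □

## 4 Identifiability Lower Bound

The idea of the construction is as follows. Noise multiplies Fourier coefficients by positive numbers, so twins must have the same Fourier signs. The coefficients of a bent function all have the same magnitude, and changing one value of the function preserves their signs. We still have to realize the ratios of the new coefficients to the old ones by product noise. To do so, we give every nonzero translation of the domain its own pair of attributes.

**Theorem 3** *Let $N\ge16$ be a power of 4. There are twins $(f,t)$ and $(g,t')$ on $2(N-1)$ attributes, at distance exactly $1/N$, with*
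$$\|t-t'\|_1=2+\frac{2}{3N}+O(N^{-2}),\qquad \|t'\|_1\le\|t\|_1=1+O(1/N).$$
*The vector $t$ is constant on the first $N-1$ attributes and zero on the others. The vector $t'$ is zero on the first $N-1$ attributes and constant on the others. For $N=16$, all intensities are below $0.08$.*

**Proof** Write $N=2^m=q^2$. On $\{0,1\}^m$ let
$$F(z)=(-1)^{z_1z_2+z_3z_4+\dots+z_{m-1}z_m},$$
and let $G$ agree with $F$ except that $G(0)=-1$. Computing one pair of coordinates at a time gives $\hat F(r)=F(r)/q$. Hence
$$\hat G(r)=\hat F(r)-\frac2N=\hat F(r)\Big(1-\frac{2F(r)}q\Big),\qquad \sum_{v\ne0}F(v)\chi_r(v)=qF(r)-1.\tag{2}$$

Introduce attributes $x_v$ and $y_v$ for each nonzero $v\in\{0,1\}^m$, and set
$$Z(x,y)=\bigoplus_{v\ne0}(x_v\oplus y_v)\,v,\qquad P(x,y)=\prod_{v\ne0}(-F(v))^{x_v}F(v)^{y_v}.$$
The two functions are
$$f=P\cdot F(Z),\qquad g=P\cdot G(Z).$$
Since $Z$ is a surjective linear map, their distance is $\Pr[Z=0]=1/N$.

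Let $t$ put intensity $\sigma$ on every $x_v$, and let $t'$ put intensity $\sigma'$ on every $y_v$, where
$$\sigma+\sigma'=\frac{\operatorname{artanh}(2/q)}{q},\qquad (N-1)(\sigma-\sigma')=\frac{\operatorname{artanh}(2/q)}{q}-\frac12\ln\Big(1-\frac4N\Big).\tag{3}$$
The right side of the second equation is positive, decreases with $N$, and is below $0.29$ at $N=16$. The first equation gives $(N-1)(\sigma+\sigma')\ge2(N-1)/N\ge15/8$. Thus $\sigma>\sigma'>0$.

For $r\in\{0,1\}^m$, the function $\psi_r=P\cdot\chi_r(Z)$ is a parity of the attributes, and
$$f=\sum_r\hat F(r)\psi_r,\qquad g=\sum_r\hat G(r)\psi_r.$$
Flipping $x_v$ multiplies $\psi_r$ by $-F(v)\chi_r(v)$, and flipping $y_v$ multiplies it by $F(v)\chi_r(v)$. By (1) and (2), we have $T_t\psi_r=\lambda_r\psi_r$ and $T_{t'}\psi_r=\lambda'_r\psi_r$, where
$$\ln\lambda_r=-\sigma(qF(r)-1)-\sigma(N-1),\qquad \ln\lambda'_r=\sigma'(qF(r)-1)-\sigma'(N-1).$$
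Subtracting, and using (3) and $F(r)=\pm1$, we get
$$\begin{aligned}
\ln(\lambda_r/\lambda'_r)&=-(\sigma+\sigma')qF(r)+(\sigma+\sigma')-(N-1)(\sigma-\sigma')\\
&=-F(r)\operatorname{artanh}(2/q)+\tfrac12\ln(1-4/q^2)\\
&=\ln\big(1-2F(r)/q\big).
\end{aligned}$$
By (2), $\lambda_r\hat F(r)=\lambda'_r\hat G(r)$ for every $r$. Therefore $T_tf=T_{t'}g$.

Finally, (3) gives $\sigma+\sigma'=\frac2N+\frac8{3N^2}+O(N^{-3})$ and $(N-1)(\sigma-\sigma')=O(1/N)$. The estimates follow, since $\|t-t'\|_1=(N-1)(\sigma+\sigma')$ and $\|t\|_1=(N-1)\sigma$. For $N=16$ we have $\sigma=0.0780\ldots$ and $\sigma'=0.0592\ldots$. □

**Theorem 4** *The following hold for every $\delta<1/2$, even with unlimited examples.*

*(a) For every $\tau>1$ there are an $\epsilon>0$ and a class of two functions that cannot be $(\epsilon,\delta)$-learned under unknown noise of total intensity at most $\tau$.*

*(b) Let $N\ge16$ be a power of 4 and let $n\ge k\ge4N$. Then $k$-juntas cannot be $(\frac1{2N},\delta)$-learned under unknown noise with all intensities at most $(2+O(1/N+N/k))/k$.*

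**Proof** For (a), take $N$ large in Theorem 3. For (b), apply Lemma 2 with $L=\lfloor k/(2(N-1))\rfloor$. At most $k$ attributes are used, and the largest intensity is
$$\frac{(N-1)\sigma}{(N-1)L}\le\frac{1+O(1/N)}{k/2-N}.\qquad\square$$

Choosing $N=\Theta(\sqrt k)$ in (b) gives the bound $(2+O(k^{-1/2}))/k$.

### 4.1 Optimality of the Construction

Let $f,g$ be Boolean functions at distance $\epsilon>0$, with noise parameters $(t,\eta)$ and $(t',\eta')$. Let $\mu,\alpha_c$ and $\mu',\alpha'_c$ be as in Lemma 1. Define
$$h=\frac{f-g}2,\qquad u=\frac{f+g}2,\qquad w_c=\frac12\ln\frac{\alpha'_c}{\alpha_c},\qquad A=\sum_cw_c\,\hat h(c)\,\hat u(c).$$
At every point, one of $h,u$ is zero and the other is $\pm1$. Thus $\langle h,u\rangle=0$, $\mathbf E|h|=\|h\|_2^2=\epsilon$ and $\|u\|_2^2=1-\epsilon$.

**Lemma 5** *We have*
$$\hat\mu(c)-\hat\mu'(c)=(\alpha_c+\alpha'_c)\big(\hat h(c)-\tanh(w_c)\,\hat u(c)\big)\tag{4}$$
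*and*
$$A=\frac12\sum_i(t'_i-t_i)\,\mathbf E_x[h(x)u(x\oplus e_i)]\le\frac\epsilon2\,\|t-t'\|_1.\tag{5}$$

**Proof** For (4), substitute $f=u+h$ and $g=u-h$, and use $\tanh w_c=(\alpha'_c-\alpha_c)/(\alpha'_c+\alpha_c)$.

By (1), $w_c=\kappa+\frac12\sum_i(t'_i-t_i)\chi_c(e_i)$, where $\kappa$ does not depend on $c$. The constant contributes $\kappa\langle h,u\rangle=0$ to $A$. The function $u(x\oplus e_i)$ has Fourier coefficients $\chi_c(e_i)\hat u(c)$, so Parseval's identity gives the equality in (5). Each expectation there has absolute value at most $\mathbf E|h|=\epsilon$. □

**Theorem 6** *If $\mu=\mu'$, then $\epsilon<1/2$ and, with $\rho=\sqrt{\epsilon/(1-\epsilon)}$,*
$$\|t-t'\|_1\ \ge\ \frac{2\operatorname{artanh}\rho}{\rho}\ >\ 2+\frac23\,\epsilon .$$

**Proof** By (4), $\hat h(c)=\tanh(w_c)\hat u(c)$ for all $c$. Hence
$$\sum_c\hat u(c)^2\tanh^2w_c=\epsilon,\qquad\sum_c\hat u(c)^2=1-\epsilon.$$
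Since $\epsilon>0$ and $\tanh^2w_c<1$, this implies $\epsilon<1-\epsilon$.

The function $\Phi(s)=\sqrt s\operatorname{artanh}\sqrt s=\sum_{j\ge1}s^j/(2j-1)$ is convex on $[0,1)$, and $w\tanh w=\Phi(\tanh^2w)$. Jensen's inequality gives
$$A=\sum_c\hat u(c)^2\,\Phi(\tanh^2w_c)\ge(1-\epsilon)\Phi(\rho^2)=\epsilon\,\frac{\operatorname{artanh}\rho}\rho .$$
Now apply (5) and $\operatorname{artanh}(\rho)/\rho\ge1+\rho^2/3>1+\epsilon/3$. □

Theorem 3 attains this bound up to $O(\epsilon^2)$ for $\epsilon=4^{-j}$, $j\geq2$.

The two theorems also say how accurately the noise must be known. If $t$ is within $\ell_1$ distance 1 of a known vector $t^0$, then by Theorem 6 the distribution of examples determines the target. Adding $t^0$ to both intensity vectors preserves twins. So for any fixed radius above 1, this fails around every $t^0$ once $n$ is large enough.

### 4.2 Circuits and Decision Trees

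We now combine many copies of the pair with $N=16$. Write $f^0,f^1$ for the two functions obtained from it by Lemma 2 with parameter $L$. They have $30L$ attributes, are at distance $1/16$, and are twins with rates below $1/L$.

**Theorem 7** *For each $d\ge2$ there is a $c_d>0$ such that the following holds for all large $n$ and all $p\in(0,1/4]$. For every algorithm, even one with unlimited examples, there are a target $f\in\mathcal A_d$ and a product noise with rates at most $p$ for which the output hypothesis $H$ satisfies*
$$\mathbf E\,\langle H,f\rangle\le(15/16)^{\lfloor c_d\,p\log^{d-1}n\rfloor}.$$

**Proof** Let $J=\lfloor c_d\,p\log^{d-1}n\rfloor$. We may assume $J\ge1$. Let $L$ be the least power of 2 that is at least $1/p$. Place copies $f_j^0,f_j^1$ of $f^0,f^1$ on $J$ disjoint sets of attributes, and put
$$f_\omega=\prod_{j=1}^Jf_j^{\omega_j}\qquad(\omega\in\{0,1\}^J).$$
Appendix A shows that $f_\omega\in\mathcal A_d$ for a suitable $c_d$.

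On the $j$-th set use the noise belonging to $f_j^{\omega_j}$. The conditional mean of the label is the product of the $J$ conditional means, so it does not depend on $\omega$. Neither, then, does the distribution of $H$. For uniformly random $\omega$,
$$\mathbf E_\omega\mathbf E\,\langle H,f_\omega\rangle=\mathbf E\,\Big\langle H,\prod_j\frac{f_j^0+f_j^1}2\Big\rangle\le\prod_j\Pr[f_j^0=f_j^1]=(15/16)^J.$$
Some $\omega$ achieves at most this average. □

Thus for each fixed $\epsilon<1/2$ and sufficiently small fixed $\delta$, rates $O(1/\log^{d-1}n)$ prevent $(\epsilon,\delta)$-learning. If $p\log^{d-2}n\to\infty$, even an inverse-polynomial advantage is impossible.

**Theorem 8** *For large $n$ there are $2^{\Omega(n/\log n)}$ decision trees of depth $O(\log n)$, pairwise at distance at least $1/64$, that generate one and the same distribution of examples under product noises with rates below $1/\log_2n$. Hence a list that approximates each of them to error less than $1/128$ has size $2^{\Omega(n/\log n)}$.*

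**Proof** Let $L=\lceil\log_2n\rceil$, and let $J$ be the largest power of 2 that is at most $n/(31L)$. Take $J$ disjoint copies as before. Add $\log_2J$ noise-free attributes that encode an index $j$, and let $g_\omega$ output $f_j^{\omega_j}$. This uses at most $n$ attributes and has decision tree depth at most $31L$.

Use the noise belonging to $f_j^{\omega_j}$ on copy $j$. Conditioned on the index, the distribution of examples does not depend on $\omega$. The distance between $g_\omega$ and $g_{\omega'}$ is $|\omega\oplus\omega'|/(16J)$. Let $\omega$ range over a binary code of relative distance $1/4$ and size $2^{\Omega(J)}$, which exists by the Gilbert–Varshamov bound. □

## 5 Upper Bounds

To learn from a finite sample, we need a version of Theorem 6 that bounds $\|\mu-\mu'\|_2$ from below. For circuits we use the following published result.

**Lemma 9** (Tal [12]) *There is a $K=O(\log^{d-1}n)$, with $K\ge1$, such that $\sum_{|c|\ge s}\hat f(c)^2\le2e^{-s/K}$ for all $f\in\mathcal A_d$ and all $s\ge0$.*

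We keep the notation of Section 4.1.

**Lemma 10** *(a) If $\|t-t'\|_1\le2$ and all $\alpha_c,\alpha'_c$ are at least $\beta>0$, then $\|\mu-\mu'\|_2\ge\beta^2\epsilon^{3/2}/3$.*

*(b) Let $f,g\in\mathcal A_d$ and $\eta,\eta'\le\eta_0<1/2$. If all $t_i,t'_i$ are at most $\theta=1/(8K\ln(3/\epsilon))$, then $\|\mu-\mu'\|_2\ge0.9\,(1-2\eta_0)\sqrt\epsilon$.*

**Proof** Let $\phi(w)=w\coth w$, with $\phi(0)=1$. The partial fraction expansion of $\coth$ gives
$$\phi(w)=1+\sum_{j\ge1}\frac{2w^2}{w^2+j^2\pi^2}\ge1+\frac{2w^2}{w^2+\pi^2}.\tag{6}$$
By the mean value theorem,
$$\frac{\phi(w_c)}{\alpha_c+\alpha'_c}=\frac{\ln\alpha'_c-\ln\alpha_c}{2(\alpha'_c-\alpha_c)}\le\frac1{2\min(\alpha_c,\alpha'_c)},$$
where the middle expression is read as a limit if $\alpha_c=\alpha'_c$. Multiply (4) by $\hat h(c)\phi(w_c)/(\alpha_c+\alpha'_c)$ and sum over $c$. This yields
$$Q:=\sum_c\phi(w_c)\hat h(c)^2-A\ \le\ \sum_c\frac{|\hat h(c)|\,|\hat\mu(c)-\hat\mu'(c)|}{2\min(\alpha_c,\alpha'_c)}.\tag{7}$$

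(a) We have $|w_c|\le\frac12\ln(1/\beta)\le\beta^{-1/2}$, so $w_c^2+\pi^2\le11/\beta$. By (6), $\phi(w_c)\ge1+\gamma w_c^2$ with $\gamma=2\beta/11$. Since $\|u\|_2\le1$, Cauchy–Schwarz gives $\sum_cw_c^2\hat h(c)^2\ge A^2$. Also $A\le\epsilon$ by (5). Therefore
$$Q\ge\epsilon+\gamma A^2-A=\gamma\epsilon^2+(\epsilon-A)\big(1-\gamma(\epsilon+A)\big)\ge\gamma\epsilon^2.$$
The right side of (7) is at most $\sqrt\epsilon\,\|\mu-\mu'\|_2/(2\beta)$. Hence $\|\mu-\mu'\|_2\ge\frac4{11}\beta^2\epsilon^{3/2}$.

(b) Draw $c$ with probability $\hat h(c)^2/\epsilon$, and let $X=|c|$. Lemma 9 and the triangle inequality give $\Pr[X\ge s]\le(2/\epsilon)e^{-s/K}$. Integrating this tail bound, we get
$$\mathbf E\,e^{X/(2K)}\le1+2/\epsilon\le3/\epsilon.$$
Jensen's inequality for the concave power $1/\ln(3/\epsilon)$ now gives $\mathbf E\,e^{4\theta X}\le e$. A second application gives $\mathbf EX\le1/(4\theta)$.

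The product $h(x)u(x\oplus e_i)$ is nonzero only if $h(x)\ne0$ and $h(x\oplus e_i)=0$. This event has probability at most
$$\tfrac12\mathbf E\big(h(x)-h(x\oplus e_i)\big)^2=2\sum_{c:c_i=1}\hat h(c)^2.$$
So the equality in (5) gives $A\le\theta\epsilon\,\mathbf EX\le\epsilon/4$. Since $\phi\geq1$, we get $Q\ge3\epsilon/4$.

On the other hand, $\min(\alpha_c,\alpha'_c)\ge(1-2\eta_0)e^{-2\theta|c|}$. By Cauchy–Schwarz, the right side of (7) is at most
$$\frac{\sqrt{\epsilon\,\mathbf E\,e^{4\theta X}}}{2(1-2\eta_0)}\,\|\mu-\mu'\|_2\le\frac{\sqrt{e\,\epsilon}}{2(1-2\eta_0)}\,\|\mu-\mu'\|_2.$$
The claim follows because $3/(2\sqrt e)>0.9$. □

**Theorem 11** *Suppose that one of the following holds.*

*(a) $C$ is any class, and the total intensity is at most 1.*

*(b) $C$ is a class of $k$-juntas, and every intensity is at most $2/k$.*

*(c) $C\subseteq\mathcal A_d$, and every intensity is at most $1/(8K\ln(3/\epsilon))$.*

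*Then $C$ can be $(\epsilon,\delta)$-learned under unknown product noise, together with classification noise of unknown rate at most a given $\eta_0<1/2$. The number of examples is polynomial in $n$, $\log|C|$, $1/\epsilon$, $\log(1/\delta)$ and $1/(1-2\eta_0)$.*

**Proof** Call a triple $(f,t,\eta)$ *admissible* if it satisfies the hypotheses. Put $\beta=(1-2\eta_0)e^{-8}$ and $\xi=\beta^2\epsilon^{3/2}/3$. We first show that two admissible triples whose functions are at distance at least $\epsilon$ satisfy
$$\|\mu-\mu'\|_2\ge\xi.\tag{8}$$
In case (a), this is Lemma 10(a). In case (c), it follows from Lemma 10(b), since $\theta$ increases with the distance.

In case (b), we first change intensities on irrelevant attributes, which affects neither $\mu$ nor $\mu'$. If $i$ is relevant only to $g$, set $t_i=t'_i$. If it is relevant only to $f$, set $t'_i=t_i$. If it is relevant to neither, set both to zero. The vectors now differ in at most $k$ coordinates, and each has at most $2k$ nonzero coordinates. Hence $\|t-t'\|_1\le2$ and $\|t\|_1,\|t'\|_1\le4$, and Lemma 10(a) applies.

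The algorithm considers all admissible triples whose noise parameters are multiples of $\xi/(4(n+1))$. There are $M\le|C|\cdot O(n/\xi)^{n+1}$ of these candidates. For each one, with conditional mean $\nu$, it computes the average of $(\ell-\nu(y))^2$ over the sample. It outputs the Boolean function of a candidate with the smallest average.

Let $\mu$ be the true conditional mean. Rounding the true parameters down gives a candidate, and it changes each $\alpha_c$ by at most $\xi/2$. That candidate has $\|\nu-\mu\|_2\le\xi/2$. For every candidate,
$$\mathbf E(\ell-\nu(y))^2=\|\nu-\mu\|_2^2+1-\|\mu\|_2^2,$$
and the loss lies in $[0,4]$. By Hoeffding's inequality, with $O(\xi^{-4}\log(2M/\delta))$ examples all the averages are within $\xi^2/4$ of their expectations, with probability at least $1-\delta$. The selected candidate then has $\|\nu-\mu\|_2^2\le3\xi^2/4$. By (8), its function is at distance less than $\epsilon$ from the target. □

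Parts (a) and (b) match Theorem 4, including the constants 1 and 2. Since $\log|\mathcal A_d|$ is polynomial in $n$, part (c) uses polynomially many examples. It matches Theorem 7 up to a constant factor for each fixed $\epsilon<1/2$. We do not know whether its factor $\ln(3/\epsilon)$ is needed as $\epsilon\to0$.

Finally, a standard noise stability estimate shows that the exponent in Theorem 7 has the right order.

**Theorem 12** *Under unknown product noise with rates at most $p\le1/4$, an algorithm with unlimited examples can achieve $\mathbf E\,\langle H,f\rangle\ge\exp(-O(p\log^{d-1}n))$ for every $f\in\mathcal A_d$.*

**Proof** Let $H(y)$ be the label of the first example whose attribute vector is $y$. Then $\mathbf EH=T_tf$. Since $t_i\le2p$, Jensen's inequality gives
$$\mathbf E\,\langle H,f\rangle\ge\sum_ce^{-4p|c|}\hat f(c)^2\ge\exp\Big(-4p\sum_c|c|\hat f(c)^2\Big).$$
The last sum is $O(\log^{d-1}n)$. This is Boppana's bound [2], and it also follows by summing the tails in Lemma 9. □

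## Appendix A

We show that the functions $f_\omega$ of Theorem 7 have depth-$d$ circuits with at most $n$ gates, by adapting the standard circuits for parity. Logarithms are to base 2. Take $c_d=100^{-(d-1)}/128$ and $B=\lfloor\frac12\log n\rfloor$. Let $n$ be large enough that $B\ge32$ and $B/32\ge(\log n)/100$.

The function $f_\omega$ is computed by a layered formula. From the top, it has $\lceil\log J\rceil$ layers of XOR gates of fan-in at most 2, one layer of gates of fan-in at most 32, and $\log L$ layers of XOR gates of fan-in 2. The product of these fan-in bounds is at most
$$2J\cdot32\cdot L\le128J/p\le(B/32)^{d-1}.$$
In particular, at most $n$ attributes are used when $n$ is large.

Group consecutive layers greedily, keeping the product of the fan-in bounds in each group at most $B$. Every group except the last has product greater than $B/32$, so there are at most $d-1$ groups. Collapsing each group gives a formula with at most $d-1$ levels and at most $B^{d-1}$ gates, each computing some function of at most $B$ inputs.

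Write each gate and its negation as DNFs on odd levels and as CNFs on even levels. Each of these uses at most $2^B+1$ gates. The bottom layer of one level and the top layer of the next have the same type, so they can be merged without adding gates. The resulting circuit has depth at most $d$. Its size is at most $2B^{d-1}(2^B+1)$, which is at most $n$ for large $n$. □
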